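# Exact Minimax Constants and Equivalence With the Basis in Precision Matrix Estimation for Compositional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A composition records only the ratios among the entries of an unobserved positive vector, its basis. Zhang, Wang, and Lin bounded the error of estimating a sparse basis precision matrix from such data. Their bounds reduce to familiar rates for an observed basis when the dimension is large relative to the sample size. We determine the minimax error itself, including its leading constant, under each of their three losses. For a Gaussian log-basis and under explicit sparsity conditions, it is the same whether the compositions or the bases are observed. The result allows arbitrarily large samples, and the error has no factor involving the matrix $\ell_1$-norm. We then compare the two kinds of data over all decision problems with bounded loss. Suppose that each of the $p$ columns has at most $s$ nonzero entries, all detectably large, and that the sample size exceeds a large multiple of $s^2\log p$. Then the two experiments are asymptotically equivalent in Le Cam's sense if and only if $s=o(\sqrt p)$. Equivalence fails when arbitrarily weak edges are allowed.

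## 1 Introduction

Sequencing a microbial community reveals the proportions of its taxa, but not their absolute abundances. Conditional dependence among the taxa is most naturally described by the precision matrix $\Omega_0$ of the log absolute abundances, called the basis precision matrix. It is therefore important to know how much information about $\Omega_0$ is lost in passing to proportions.

Zhang, Wang, and Lin (2023), hereafter ZWL, studied this question for $n$ compositions with $p$ parts. They assumed that $\Omega_0$ has eigenvalues in $[1/R,R]$, matrix $\ell_1$-norm at most $M$, and columns in an $\ell_q$-ball of size $s$. Let $\lambda_n=\sqrt{(\log p)/n}$. Their Theorem 2 bounds the entrywise, matrix $\ell_1$, and normalized squared Frobenius errors of their CARE estimator by constant multiples of
$$
\delta,\qquad s\delta^{1-q},\qquad s\delta^{2-q},\qquad\text{where }\delta=M\lambda_n+M^2/\sqrt p. \tag{1}
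$$
When the second term of $\delta$ is negligible, these are rates known for an observed basis. This comparison is incomplete in three respects.

1. It holds up to unspecified constants, and the bounds contain powers of $M$. It leaves open whether normalization costs a fixed fraction of the sample.
2. It requires $p\log p\gg nM^2$, so it is lost when the sample grows large.
3. It concerns three losses, and does not address general tests, confidence sets, or other decisions.

We address the first two points by computing the minimax error. Let $k=\lceil s\lambda_n^{-q}\rceil$ and $t=R\sqrt{2\log(p/k)/n}$. For a Gaussian log-basis, Theorem 2 shows that the three minimax errors are asymptotically
$$
2R\lambda_n,\qquad st^{1-q},\qquad st^{2-q},
$$
for compositional data and basis data alike. For the first two, the requirement $p\log p\gg nM^2$ is relaxed to $p\gg kM^2$. The third needs no upper bound on $M$.

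For the last point, we bound the Le Cam distance between the two experiments. For exactly sparse matrices with detectable nonzero entries, Theorem 3 places it between constant multiples of $\min(1,s/\sqrt p)$ and $s/\sqrt{\min(n,p)}$. When the upper bound is small, the compositions can be converted into a data set that is nearly indistinguishable from a sample of $n$ bases.

### 1.1 Related Work

The log-ratio framework is due to Aitchison (2003), and Cao, Lin, and Li (2019) established approximate identifiability of sparse basis covariance matrices. ZWL treated precision matrices by adapting CLIME (Cai, Liu, and Luo 2011). Their supplement also announces a three-step method that reduces $M^2/\sqrt p$ in (1) to $M^2/p$. More recently, Zhang, Fang, and Hu (2026) obtained convergence rates and support recovery for several compositional vectors, and Hentschel and Engelke (2026) adapted methods from extremal graphical models to compositions. We know of no earlier result on exact minimax constants or Le Cam distances for the present problem.

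Several of our tools were developed for unconstrained data. Ren et al. (2015) obtained entrywise rates free of $M$ under eigenvalue bounds, and our debiasing formula is that of Janková and van de Geer (2015). Our columnwise program is a variant of CLIME and of the penalized recovery of Juditsky and Nemirovski (2011). The level $t$ and the use of soft thresholding come from the sequence model theory of Donoho and Johnstone (1994).

Axelrod et al. (2022) bounded Le Cam distances from above by resampling given a sufficient statistic, and from below by comparing Bayes risks. We use both ideas, together with the two-stage sample splitting of Nussbaum (1996). The main new ingredient in the comparison of experiments is Lemma 2, which shows that the sufficient statistic of a sparse graph barely responds to the covariance perturbations that compositions cannot detect.

### 1.2 Organization of the Article

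Section 2 constructs an artificial basis, and Section 3 builds estimators from it. Section 4 gives their rates and the exact constants. Section 5 compares the experiments, and Section 6 offers some discussion. All proofs appear in the supplementary materials that follow.

We write $\|A\|_{\max}$, $\|A\|_{L_r}$, and $\|A\|_F$ for the entrywise maximum, $\ell_r$ operator, and Frobenius norms. The coordinate vectors are $e_j$, and $v=(1,\dots,1)^T/\sqrt p$. The Euclidean norm of the $k$ largest entries of $y$ in absolute value is $\|y\|_{(k)}$. Total variation distance, denoted by TV, takes values in $[0,1]$. Positive constants $c$ and $C$ may change between appearances and do not depend on $n,p,s,M$, or $\Omega_0$.

## 2 Model Specification and Basis Completion

Let the log-basis $Y\in\mathbb R^p$ have covariance matrix $\Sigma_0=\Omega_0^{-1}$ and, as in ZWL, mean zero. The composition has entries $e^{Y_j}/\sum_i e^{Y_i}$. Observing it is equivalent to observing the centered log-ratio vector $Z=(I-vv^T)Y$.

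For fixed $0\le q<1$ and $R>1$, and for $s,M\ge1$, we use the class of ZWL:
$$
\mathcal U_q(s,M)=\Bigl\{\Omega=\Omega^T:\ \max_j\sum_i|\omega_{ij}|^q\le s,\ \ \|\Omega\|_{L_1}\le M,\ \ R^{-1}I\preceq\Omega\preceq RI\Bigr\},
$$
where $0^0=0$. Throughout, $\Omega_0$ belongs to this class and has columns $\omega_j$.

The missing coordinate is $v^TY$. Its linear regression on $Z$ is determined by $w_0=\Omega_0v$, which lies in the convex set
$$
\mathcal W=\{w:\|w\|_2\le2R,\ v^Tw\ge1/(2R)\}.
$$
Draw an independent $\varepsilon\sim N(0,1)$. For $w\in\mathcal W$ and $\rho=v^Tw$, define the *completion*
$$
Y(w)=Z+\Bigl(\frac{\varepsilon}{\sqrt\rho}-\frac{w^TZ}{\rho}\Bigr)v. \tag{2}
$$
Put $Y^*=Y(w_0)$ and $\rho_0=v^Tw_0$.

**Proposition 1.** *For every $w\in\mathcal W$, the following hold.*

*(a) $Y^*$ has mean zero and covariance matrix $\Sigma_0$. It is Gaussian if $Y$ is Gaussian, and sub-Gaussian if $Y$ is sub-Gaussian.*

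*(b) $Y(w)=(I+vx^T)Y^*$, where $x=x(w)=w_0/\sqrt{\rho\rho_0}-w/\rho$ satisfies*
$$
|x_j|\le C\bigl(|w_j-w_{0j}|+|w_{0j}|\,\|w-w_0\|_2\bigr).
$$

*(c) The covariance matrix of $Y(w)$ has eigenvalues in $[1/C,C]$. It equals $\Sigma_0+av^T+va^T$ for some $a$ with $\|a\|_2\le C\|w-w_0\|_2$.*

In the Gaussian case, knowledge of $w_0$ would thus restore the law of the basis exactly. The remaining task is to control the effect of estimating $w_0$.

## 3 Debiased Estimation From the Completed Basis

We observe $n$ independent copies of $Z$ and attach an independent copy of $\varepsilon$ to each. Choose $\lambda\ge\lambda_n$ and set $k=\lceil s\lambda^{-q}\rceil$. On $\mathcal U_q(s,M)$, the first condition below is equivalent to the sub-Gaussian tail assumption of ZWL.

**Condition 1** (Sub-Gaussian tail). *There is a constant $K$ such that $E\exp\{(y^TY)^2/K^2\}\le2$ for all unit vectors $y$.*

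**Condition 2** (Effective sparsity). *We have $k\lambda\le c_0$ and $k\le c_0p$, where $c_0>0$ is sufficiently small in terms of $R$, $K$, and the exponent $\xi$ below.*

For a positive semidefinite matrix $A$, let $b_j(A)$ be the solution of least Euclidean norm to the convex program
$$
\text{minimize}\quad\|b\|_1+12R\sqrt k\,\|Ab-e_j\|_{(k)}. \tag{3}
$$
Split the sample into halves of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $S_l(w)$ be the average of $Y(w)Y(w)^T$ over half $l$. The procedure has three steps.

1. In each half, start at $w=v$ and perform $\lceil\log_2n\rceil$ updates $w\leftarrow\bigl(v^Tb_j\{S_l(w)\}\bigr)_{j\le p}$, rejecting any update outside $\mathcal W$. Call the result $\hat w^{(l)}$.
2. Complete each half using the other, and form $\widehat\Sigma=\{n_1S_1(\hat w^{(2)})+n_2S_2(\hat w^{(1)})\}/n$.
3. Let $B$ have columns $b_j(\widehat\Sigma)$, and set
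$$
\widetilde\Omega=B+B^T-B^T\widehat\Sigma B,\qquad\widehat\Omega_\tau=\phi_\tau(\widetilde\Omega),
$$
where $\phi_\tau(z)=\operatorname{sgn}(z)(|z|-\tau)_+$ acts entrywise.

Let $S^*$ be the average of $Y^*Y^{*T}$ over the whole sample, and put $\Xi=\Omega_0-\Omega_0S^*\Omega_0$. This is the first-order error of a debiased estimator computed from the ideal completion.

**Lemma 1.** *Fix $\xi>0$ and assume Conditions 1 and 2. With probability at least $1-O(p^{-\xi})$,*
$$
\widetilde\Omega=\Omega_0+\Xi+H_1+H_2,
$$
*where*
$$
\|H_1\|_{\max}\le Ck\lambda^2,\qquad
\|H_2\|_{\max}\le C\lambda\Bigl(k\lambda+\frac{M^2k}{p}\Bigr),\qquad
\frac1p\|H_2\|_F^2\le Ck\lambda^2\Bigl(k\lambda+\frac kp\Bigr).
$$

## 4 Theoretical Properties

### 4.1 Rates of Convergence and Support Recovery

We begin with finite-sample bounds that do not require normality.

**Theorem 1.** *Fix $\xi>0$, assume Conditions 1 and 2, and let $\delta_{np}=\lambda(1+M^2k/p)$. There is a constant $C_0$ such that, with probability at least $1-O(p^{-\xi})$,*
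$$
\begin{aligned}
\|\widetilde\Omega-\Omega_0\|_{\max}&\le C_0\delta_{np},\\
\|\widehat\Omega_\tau-\Omega_0\|_{L_1}&\le C_0s\tau^{1-q}&&\text{for all }\tau\ge C_0\delta_{np},\\
p^{-1}\|\widehat\Omega_\tau-\Omega_0\|_F^2&\le C_0s\tau^{2-q}&&\text{for all }\tau\ge C_0\lambda.
\end{aligned}
$$
*On this event, thresholding at $C_0\delta_{np}$ recovers the signed support of $\Omega_0$ if all its nonzero entries exceed $2C_0\delta_{np}$ in absolute value.*

Suppose that the matrix $\ell_1$ bound in (1) tends to zero, and take $\lambda=\max(\lambda_n,1/p)$. Then Condition 2 holds eventually and $\delta_{np}\le\lambda_n+2M^2/p$. In this regime Theorem 1 gives the sub-Gaussian bounds of ZWL with the factor $M$ removed from the leading term.

### 4.2 Exact Minimax Constants

Call $\psi_n$ the *exact minimax error* for a loss $L$ if, for every $\epsilon\in(0,1)$,
$$
\inf_{\widehat\Omega}\sup_{\mathcal U_q(s,M)}P\{L>(1+\epsilon)\psi_n\}\to0,\qquad
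\inf_{\widehat\Omega}\sup_{\mathcal U_q(s,M)}P\{L>(1-\epsilon)\psi_n\}\to1.
$$
Randomized estimators are allowed.

**Theorem 2.** *Let $Y$ be Gaussian, $s\ge R^q$, $M\ge R$, and $\lambda=\lambda_n$. Suppose that $n,p\to\infty$, $k\lambda_n\to0$, and $k\le p^{1-\nu}$ for a fixed $\nu>0$. Put $t=R\sqrt{2\log(p/k)/n}$. The following statements hold both for compositional data and for basis data.*

*(a) If $M^2k=o(p)$, the exact minimax error for $\|\widehat\Omega-\Omega_0\|_{\max}$ is $2R\sqrt{(\log p)/n}$.*

*(b) If $M^2k=o(p)$ and $s\to\infty$, the exact minimax error for $\|\widehat\Omega-\Omega_0\|_{L_1}$ is $st^{1-q}$.*

*(c) If $s\to\infty$, the exact minimax error for $p^{-1}\|\widehat\Omega-\Omega_0\|_F^2$ is $st^{2-q}$.*

*The upper bound in (a) is attained by $\widetilde\Omega$. Those in (b) and (c) are attained by $\widehat\Omega_{(1+\eta)t}$ with $\eta=\eta(\epsilon)>0$ sufficiently small.*

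The assumption $k\lambda_n\to0$ says that the error in (b) vanishes. Given this assumption, the condition $M^2=o(p\lambda_n^2)$ in Corollary 1 of ZWL implies both $M^2k=o(p)$ and $k=o(\sqrt p)$. Our conditions are considerably weaker: for $q=0$ we have $k=s$, so $n$ may grow arbitrarily fast.

Every member of the class also satisfies $\|\Omega\|_{L_1}\le R\sqrt k+k\lambda_n$. The condition $M^2k=o(p)$ can therefore be dropped whenever $k=o(\sqrt p)$.

Theorem 2 shows that the powers of $M$ in (1) are not sharp on $\mathcal U_q(s,M)$ when $M\to\infty$. This does not conflict with the lower bounds of Cai, Liu, and Zhou (2016), whose class bounds the condition number and lets the eigenvalues grow.

## 5 Extensions to General Decision Problems

In this section $Y$ is Gaussian. Let $P_\Omega^Y$ and $P_\Omega^Z$ be the laws of the two samples of size $n$. Since $Z$ is a function of $Y$, the Le Cam distance over a parameter set $\Theta$ is
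$$
\Delta(\Theta)=\inf_{\mathcal K}\sup_{\Omega\in\Theta}\operatorname{TV}(\mathcal KP_\Omega^Z,P_\Omega^Y),
$$
where $\mathcal K$ ranges over Markov kernels. Composing with a nearly optimal kernel turns any procedure for basis data into one for compositional data. For every loss with values in $[0,1]$, the two risk functions differ uniformly by at most $\Delta(\Theta)$ plus an arbitrarily small amount.

### 5.1 Detectable Edges

Let $\mathcal V(s,M,\beta)$ consist of the matrices in $\mathcal U_0(s,M)$ whose nonzero entries are at least $\beta$ in absolute value. The graph is unknown.

**Theorem 3.** *There are positive constants $c_1,C_1,c,C$, depending only on $R$, with the following property. If $s\ge2$ is an integer, $M\ge R$, $p\ge C_1$, and $C_1\lambda_n\le\beta\le c_1/s$, then*
$$
c\min\Bigl(1,\frac{s}{\sqrt p}\Bigr)\le\Delta\{\mathcal V(s,M,\beta)\}\le C\Bigl(\frac{s}{\sqrt p}+\frac{s}{\sqrt n}\Bigr).
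$$

The hypotheses force $s/\sqrt n=O(1/\sqrt{\log p})$, which gives the following consequence.

**Corollary 1.** *Under the conditions of Theorem 3, as $p\to\infty$, the compositional and basis experiments are asymptotically equivalent if and only if $s=o(\sqrt p)$. For $n\ge p$, their distance has exact order $\min(1,s/\sqrt p)$.*

To prove the upper bound, we estimate $w_0$ with error of order $\sqrt{s/n}$. An error of this size can be detected in the completed data, so completion alone is not enough. We therefore keep only the sufficient statistic of the graph and redraw the data given that statistic.

Let $E$ be a symmetric set of index pairs that contains the diagonal and has at most $s$ pairs in each column. For an $m\times p$ matrix $\mathbb Y$ with columns $y_j$, put $T_E(\mathbb Y)=(y_i^Ty_j)_{(i,j)\in E}$. Let $\mathcal L_E(\Sigma)$ be its law when the rows are independent $N(0,\Sigma)$.

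**Lemma 2.** *Let $m\ge2s+8$, and let $\Sigma$ and $\Sigma'=\Sigma+av^T+va^T$ have eigenvalues in $[1/R_1,R_1]$. Then, with $C$ depending only on $R_1$,*
$$
\operatorname{TV}\{\mathcal L_E(\Sigma),\mathcal L_E(\Sigma')\}\le C\|a\|_2\sqrt{s(1+m/p)}.
$$

### 5.2 Weak Edges

Some restriction on weak edges is necessary for equivalence, although none was needed in Theorem 2.

**Proposition 2.** *Let $s\ge2$ and $M\ge R$. If $n,p\to\infty$ with $p$ even, then $\liminf\Delta\{\mathcal U_q(s,M)\}>0$.*

### 5.3 Limitations

We do not treat the polynomial tails allowed by ZWL, or the regime in which $k\lambda$ is large. The exact constants and the equivalence results assume normality, and our tuning uses $R$, $s$, and $q$. We do not claim that $M^2k=o(p)$ is necessary in Theorem 2. For $n\ll p$, Theorem 3 locates the equivalence threshold but leaves the exact order of the distance open. Finally, we give no efficient sampler for the kernel in that theorem.

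## 6 Discussion

The statement that compositions are as informative as bases has two precise meanings, which hold in different ranges. For $q=0$ and sufficiently large $n$, the minimax Frobenius errors agree for degrees as large as $p^{1-\nu}$. Agreement over all decision problems ends at degree $\sqrt p$.

The lower bound in Theorem 3 suggests an explanation. In the submodel used there, normalization removes a fraction of order $s/p$ of the information about roughly $p$ parameters. This has a negligible relative effect on a squared error. It does, however, shift the standardized squared error by an amount of order $s$, against fluctuations of order $\sqrt p$, and a confidence ball is sensitive to that shift.

## Supplementary Materials: Proofs

### S.1 Proof of Proposition 1

The right side of (2) is unchanged when a multiple of $v$ is added to $Z$. Put $U=Y-(w_0^TY/\rho_0)v$. Since $\operatorname{Cov}(Y,w_0^TY)=v$ and $\operatorname{Var}(w_0^TY)=\rho_0$, the vector $U$ is uncorrelated with $w_0^TY$. Part (a) follows from $Y^*=U+\varepsilon v/\sqrt{\rho_0}$.

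For (b), replace $Z$ by $Y^*$ in (2) and use $\varepsilon=w_0^TY^*/\sqrt{\rho_0}$. The bound follows from
$$
x=(w_0-w)/\rho+\{(\rho\rho_0)^{-1/2}-\rho^{-1}\}w_0
$$
and $\rho,\rho_0\in[1/(2R),2R]$. In particular, $\|x\|_2\le C\|w-w_0\|_2\le C$.

As $1+v^Tx=\sqrt{\rho_0/\rho}$, both $I+vx^T$ and its inverse have bounded spectral norm. Part (c) follows with $a=\Sigma_0x+(x^T\Sigma_0x)v/2$. ∎

### S.2 Proof of Lemma 1

Write $\|y\|_*=\|y\|_2+\|y\|_1/\sqrt k$. Separating the $k$ largest entries of $z$ from the others gives
$$
|y^Tz|\le\|y\|_*\|z\|_{(k)},\qquad\text{and hence}\quad|v^Ty|\le\sqrt{k/p}\,\|y\|_*. \tag{S.1}
$$
We first analyze program (3).

**Lemma S.1.** *Suppose that $A\succeq0$ satisfies*
$$
\|y\|_2\le(Ry^TAy)^{1/2}+\|y\|_*/10\quad\text{for all }y. \tag{S.2}
$$
*Then $d=b_j(A)-\omega_j$ satisfies*
$$
\|d\|_*+\|Ad\|_{(k)}\le C\bigl(\|A\omega_j-e_j\|_{(k)}+\sqrt k\lambda\bigr).
$$

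*Proof.* At most $k$ entries of $\omega_j$ exceed $\lambda$ in absolute value, and the others have $\ell_1$-norm at most $s\lambda^{1-q}\le k\lambda$. Thus
$$
\|\omega_j+d\|_1-\|\omega_j\|_1\ge\|d\|_1-2\sqrt k\|d\|_2-2k\lambda.
$$
Let $g=\|Ad\|_{(k)}$ and $g_0=\|A\omega_j-e_j\|_{(k)}$. Optimality in (3) gives
$$
\|d\|_*+12Rg\le3\|d\|_2+24Rg_0+2\sqrt k\lambda.
$$
By (S.1) and (S.2),
$$
3\|d\|_2\le3(Rg\|d\|_*)^{1/2}+0.3\|d\|_*\le0.5\|d\|_*+11.25Rg.
$$
Combining the last two displays proves the claim. ∎

Fix one half of the sample, and write $S(w)=S_l(w)$ and $S=S(w_0)$. By Proposition 1(a), $S$ is a sub-Gaussian sample second moment matrix with mean $\Sigma_0$. Bernstein's inequality and the usual net bounds show that, with probability $1-O(p^{-\xi})$,
$$
\|S\Omega_0-I\|_{\max}\le C\lambda,\qquad
\|S\|_{L_2}\le C(1+p/n),\qquad
|y^T(S-\Sigma_0)z|\le C\sqrt k\lambda, \tag{S.3}
$$
where the last bound holds for all $k$-sparse unit vectors $y,z$. Applying (S.1) in each argument extends it to $|y^T(S-\Sigma_0)y|\le C\sqrt k\lambda\|y\|_*^2$ for all $y$.

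Set $\mu_j=|w_{0j}|+p^{-1/2}$. Then $\|\mu\|_2\le R+1$ and $\mu_j\le2M/\sqrt p$.

**Lemma S.2.** *On the event (S.3), the matrix $S(w)$ satisfies (S.2) for every $w\in\mathcal W$. Moreover, $|\hat w_j^{(l)}-w_{0j}|\le Ck\lambda\mu_j$ for all $j$.*

*Proof.* Let $\kappa=(k/p+k/n)^{1/2}$, which is small by Condition 2. With $x=x(w)$, we have $S(w)=(I+vx^T)S(I+xv^T)$. Therefore
$$
\|S^{1/2}y\|_2\le\{y^TS(w)y\}^{1/2}+C\kappa\|y\|_*.
$$
Also,
$$
\|y\|_2\le\sqrt R\|S^{1/2}y\|_2+C(\sqrt k\lambda)^{1/2}\|y\|_*.
$$
These inequalities prove (S.2) when $c_0$ is small.

Next,
$$
\{S(w)-S\}\omega_j=(x^TS\omega_j)v+w_{0j}Sx+w_{0j}(x^TSx)v.
$$
By (S.3) and the Cauchy–Schwarz inequality,
$$
\begin{gathered}
|x^TS\omega_j|\le|x_j|+C\sqrt p\,\lambda,\qquad
\|Sx\|_{(k)}\le C(1+p/n)^{1/2}\|x\|_2,\\
x^TSx\le C(1+p/n)\|x\|_2.
\end{gathered}
$$
Lemma S.1 and (S.1) now show that the proposed update $w^+$ satisfies
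$$
|w_j^+-w_{0j}|\le C\bigl\{k\lambda/\sqrt p+(k/p)|x_j|+\kappa|w_{0j}|\,\|x\|_2\bigr\}.
$$
Let $D(w)=\max_j|w_j-w_{0j}|/\mu_j$. Then $\|w-w_0\|_2\le(R+1)D(w)$, and Proposition 1(b) gives $|x_j|\le C\mu_jD(w)$. Hence
$$
D(w^+)\le Ck\lambda+C\kappa D(w).
$$
Initially $D(v)\le1$. For small $c_0$, induction shows that every proposed update is within $1/(2R)$ of $w_0$ in Euclidean norm, and so is accepted. We may also assume $C\kappa\le1/2$. Thus $D(\hat w^{(l)})\le2Ck\lambda+1/n$, as required. ∎

*Proof of Lemma 1.* Keep $S=S_l(w_0)$ and take $x=x(\hat w^{(3-l)})$, which is independent of $S$. Lemma S.2 gives $|x_j|\le Ck\lambda\mu_j$. Bernstein's inequality conditional on $x$ shows that, with probability $1-O(p^{-\xi})$,
$$
\|(S-\Sigma_0)x\|_\infty+\|\Omega_0(S-\Sigma_0)x\|_\infty\le C\lambda\|x\|_2,\qquad x^TSx\le C\|x\|_2^2.
$$
For any $w$ and $x=x(w)$, we have
$$
S(w)-S=av^T+va^T,\qquad a=Sx+(x^TSx)v/2. \tag{S.4}
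$$
Averaging over the two halves yields $\widehat\Sigma=S^*+\bar av^T+v\bar a^T$, where
$$
\|\bar a\|_{(k)}\le Ck\lambda,\qquad|\omega_j^T\bar a|\le Ck\lambda(\mu_j+\lambda). \tag{S.5}
$$
Put $g_j=\sqrt{k\lambda}(\sqrt\lambda+\mu_j)$. Since $k\lambda\le1$, (S.3) and (S.5) give
$$
\|\widehat\Sigma\omega_j-e_j\|_{(k)}\le C(\sqrt k\lambda+k\lambda\mu_j)\le Cg_j.
$$
Property (S.2) is preserved under convex combinations. By Lemma S.1, the columns $d_j$ of $B-\Omega_0$ therefore satisfy $\|d_j\|_*+\|\widehat\Sigma d_j\|_{(k)}\le Cg_j$.

Expanding the definition of $\widetilde\Omega$ gives
$$
\begin{aligned}
(\widetilde\Omega-\Omega_0-\Xi)_{ij}={}&-w_{0i}\,\omega_j^T\bar a-w_{0j}\,\omega_i^T\bar a\\
&-d_i^T(\widehat\Sigma\omega_j-e_j)-d_j^T(\widehat\Sigma\omega_i-e_i)-d_i^T\widehat\Sigma d_j.
\end{aligned}
$$
By (S.1) and (S.5), its absolute value is at most
$$
Cg_ig_j=Ck\lambda^2+Ck\lambda\{\sqrt\lambda(\mu_i+\mu_j)+\mu_i\mu_j\}.
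$$
Split each entry into two parts bounded by these two summands, and call the resulting matrices $H_1$ and $H_2$. The stated bounds follow from $\mu_j\le2M/\sqrt p$ and $\|\mu\|_2\le R+1$. ∎

### S.3 Proof of Theorem 1

The function $\phi_\tau$ is 1-Lipschitz, and $\phi_\tau(\omega+\zeta)$ lies between $0$ and $\omega$ when $|\zeta|\le\tau$. Consequently,
$$
|\phi_\tau(\omega+\zeta)-\omega|\le\min\{\tau+|\zeta|,\ |\omega|+(|\zeta|-\tau)_+\}. \tag{S.6}
$$
For $r=1,2$, sparsity gives
$$
\sum_i\min(|\omega_{ij}|,\tau)^r\le s\tau^{r-q}. \tag{S.7}
$$
Bernstein's inequality gives $\|\Xi\|_{\max}\le C\lambda$ with the required probability. Lemma 1 then proves the entrywise bound and the support statement.

If the noise is bounded by $\tau$, the error in (S.6) is at most $\min(|\omega|,2\tau)$. Thus (S.7) proves the matrix $\ell_1$ bound. For the Frobenius bound, apply the same argument to $\Omega_0+\Xi+H_1$. Restoring $H_2$ changes the thresholded matrix in Frobenius norm by at most $\|H_2\|_F\le C(ps\lambda^{2-q})^{1/2}$. ∎

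### S.4 Proof of Theorem 2

It suffices to prove the upper bounds for compositional data and the lower bounds for basis data. Note that $t\asymp\lambda_n$ and $st^{-q}\asymp k$. All bounds below are uniform over the class.

*Upper bounds.* Here $\Omega_0Y^*\sim N(0,\Omega_0)$. For a unit vector $y$, the variable $y^T\Xi e_j$ is an average of $n$ independent centered Gaussian quadratic forms, each with variance
$$
\sigma^2=(y^T\Omega_0y)\omega_{jj}+(y^T\omega_j)^2\le2R^2.
$$
If $y\perp e_j$, then $\sigma^2$ is at most half the squared Frobenius norm of the compression of $\Omega_0$ to the span of $y$ and $e_j$. In that case $\sigma^2\le R^2$. Bernstein's inequality for Gaussian quadratic forms gives
$$
P\bigl(|y^T\Xi e_j|>\sigma\sqrt{2u/n}+Cu/n\bigr)\le2e^{-u}. \tag{S.8}
$$
Use $u=2\log p+\log\log p$ for the off-diagonal entries and $u=\log p+\log\log p$ for the diagonal entries. This yields $\|\Xi\|_{\max}\le\{2+o(1)\}R\lambda_n$ with probability tending to one. In (a), Lemma 1 gives $\|H_1+H_2\|_{\max}=o(\lambda_n)$, which proves the upper bound.

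Now let $s\to\infty$ and $\tau=(1+\eta)t$. Put $\zeta=\Xi+H_1+H_2$ in (b), and $\zeta=\Xi+H_1$ in (c). In both cases $\|\zeta-\Xi\|_{\max}=o(t)$.

Fix small $\alpha,\gamma>0$ and let $m=\lceil\alpha k\rceil$. Apply (S.8) to $\gamma$-nets of the unit spheres of all $m$-element coordinate sets excluding $j$, with
$$
u=m\log\{3ep/(\gamma m)\}+2\log p=\{1+o(1)\}m\log(p/k)=o(n).
$$
If $\gamma$ is small in terms of $\eta$, then with probability tending to one the off-diagonal part of every column of $\zeta$ has $\|\cdot\|_{(m)}$-norm at most $\sqrt m\tau$. In each column, fewer than $m$ off-diagonal entries therefore exceed $\tau$ in absolute value. Their $\ell_r$-norm is at most $m^{1/r}\tau$ for $r=1,2$.

The deterministic set $J_j=\{i:|\omega_{ij}|>\tau\}$ has $O(k)$ elements and eventually contains $j$. A net argument on this set gives, simultaneously in $j$ and with probability tending to one,
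$$
\|\zeta_{J_j,j}\|_2\le C\sqrt{(k+\log p)/n}+o(\sqrt kt)=o(\sqrt kt).
$$
Use the first bound of (S.6) on $J_j$ and the second on its complement. By (S.7), every column of $\phi_\tau(\Omega_0+\zeta)-\Omega_0$ has $\ell_r$-norm at most
$$
(s\tau^{r-q})^{1/r}\{1+C\alpha^{1/r}+o(1)\}.
$$
Since $\alpha$ and $\eta$ can be arbitrarily small, the upper bound in (b) follows. So does that in (c), because $\|H_2\|_F^2/p=o(st^{2-q})$ and $\phi_\tau$ is 1-Lipschitz.

*Lower bounds.* Fix a small $\eta>0$ such that $R'=(1-\eta)R>1$. We use the following change of measure, which is valid in any dimension. Suppose that $\|\Omega_i-R'I\|_{L_2}=o(1)$ for $i=1,2$, and that
$$
n\|\Omega_1-\Omega_2\|_F^2/(4R'^2)=(1-\eta)^2\Lambda,\qquad\Lambda\to\infty.
$$
Then, uniformly over events $\mathcal A$, which may involve auxiliary randomness,
$$
P_{\Omega_1}(\mathcal A)\le e^{(1-\eta)\Lambda}P_{\Omega_2}(\mathcal A)+o(1). \tag{S.9}
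$$
Indeed, let $\sigma_j$ be the eigenvalues of $\Omega_1^{-1/2}(\Omega_2-\Omega_1)\Omega_1^{-1/2}$. Under $P_{\Omega_1}$, the log-likelihood ratio has mean
$$
\frac n2\sum_j\{\sigma_j-\log(1+\sigma_j)\}\sim(1-\eta)^2\Lambda
$$
and variance $n\sum_j\sigma_j^2/2=O(\Lambda)$. Chebyshev's inequality proves (S.9).

For (a), let $h=2(1-\eta)R'\lambda_n$. Take $\Omega_0$ diagonal, with independent entries uniform on $\{R'-h,R'+h\}$. Consider a test for one sign based on the corresponding coordinate. When that coordinate has precision $R'$, one of the two decisions has probability at least $1/2$. By (S.9) with $\Lambda=\log p$, the Bayes error of the test is eventually at least $p^{\eta-1}/8$.

The posterior factorizes over coordinates. Hence all signs are recovered with probability at most $(1-p^{\eta-1}/8)^p\to0$. An entrywise error below $h$ would recover them all. Letting $\eta\downarrow0$ proves (a).

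For (b) and (c), put $h=(1-\eta)^2t$ and $d=\lfloor(s-R^q)h^{-q}\rfloor$. Then $d\sim sh^{-q}\asymp k$ and $dh\to0$. For a simple graph $F$ of maximum degree at most $d$, let $A_F$ be its adjacency matrix and set $\Omega_F=R'I+hA_F$. These matrices eventually belong to the class. Give the graphs the prior
$$
\pi(F)\propto z^{|F|},\qquad z=d(\log p)/p,
$$
where $|F|$ is the number of edges.

Let $a(F)$ count the edges that can individually be added without violating the degree bound. The identity $\pi(F+e)=z\pi(F)$ gives $zEa(F)=E|F|\le pd/2$, so $Ea(F)=o(p^2)$. If $U$ vertices have degree below $d$, then $a(F)\ge U(U-d)/2$. Thus $U=o_P(p)$ and $|F|=\{1-o_P(1)\}pd/2$.

Let $\widehat F$ be any data-dependent list of $O(pd)$ edges. Apply (S.9) to $\Omega_F$, $\Omega_{F-e}$, and the event $\{e\in\widehat F\}$, with $\Lambda=\log(p/k)$. Summing over $e\in F$ and averaging over $\pi$ gives
$$
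E|\widehat F\cap F|\le o(pd)+z(p/k)^{1-\eta}E|\widehat F|=o(pd). \tag{S.10}
$$
For a given estimator, put $\ell=p^{-1}\sum_{i,j}|\hat\omega_{ij}-\omega_{ij}|^r$. For $r=1$ this is at most the loss in (b), and for $r=2$ it equals the loss in (c).

Let $\widehat F$ list the pairs with $\max(|\hat\omega_{ij}|,|\hat\omega_{ji}|)>\eta h$, and replace it by the empty list if it has more than $(1+\eta^{-r})pd$ elements. If $\ell\le dh^r$, no replacement occurs. In that case (S.10) gives
$$
\ell\ge\frac2p|F\setminus\widehat F|\{(1-\eta)h\}^r=\{1-o_P(1)\}(1-\eta)^rdh^r.
$$
Since $dh^r\sim sh^{r-q}$, letting $\eta\downarrow0$ completes the proof. ∎

### S.5 Proof of Lemma 2

Let $f=\varphi\circ T_E$, where $\varphi$ is smooth, compactly supported, and bounded by one. Since $E$ contains the diagonal, $f$ also has compact support. For $u\in[0,1]$, let $\Sigma_u=\Sigma+u(av^T+va^T)$, and let $E_u$ denote expectation under independent $N(0,\Sigma_u)$ rows. It suffices to bound $dE_uf/du$.

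Put $x=\Sigma_u^{-1}a$ and $z=\mathbb Yx$. The Gaussian interpolation formula and integration by parts give
$$
\frac{d}{du}E_uf=E_u\langle\nabla f,zv^T\rangle.
$$
We replace the direction $zv^T$ by a smaller one with the same effect on $T_E$. Let $N_j=\{i:(i,j)\in E\}$, and let $P_j$ be the orthogonal projection onto the span of $\{y_i:i\in N_j\}$. Define $V$ to have columns $V_j=P_jz/\sqrt p$. For $(i,j)\in E$,
$$
y_i^TV_j+y_j^TV_i=(y_i+y_j)^Tz/\sqrt p.
$$
Thus $T_E$ has the same derivative along $V$ as along $zv^T$, and $dE_uf/du=E_u\langle\nabla f,V\rangle$.

The Gaussian divergence inequality (Nualart 2006, Proposition 1.3.1) states that a Sobolev vector field $V$ under a standard Gaussian law has divergence with second moment at most $E\|V\|^2+E\|\nabla V\|_F^2$. Here $\nabla V$ is the full Jacobian. After a linear change of variables, it yields
$$
|E_u\langle\nabla f,V\rangle|^2\le C\bigl(E_u\|V\|_F^2+E_u\|\nabla V\|_F^2\bigr). \tag{S.11}
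$$
Our field is smooth outside an algebraic set of codimension at least two, which almost every coordinate line avoids. The moment bounds below therefore also verify the Sobolev assumption.

Fix $j$, and write $N=N_j$, $P=P_j$, $A=\mathbb Y_N$, and $A^+=(A^TA)^{-1}A^T$. Gaussian regression gives
$$
z=Ab+g,\qquad b=\{(\Sigma_u)_{NN}\}^{-1}a_N,
$$
where $g\sim N(0,\sigma^2I_m)$ is independent of $A$ and $\sigma^2\le C\|a\|_2^2$. Hence
$$
E_u\|Pz\|_2^2\le C(m\|a_N\|_2^2+s\|a\|_2^2). \tag{S.12}
$$
The differential of $Pz$ is
$$
P(d\mathbb Y)x+(I-P)(dA)A^+z+(A^+)^T(dA)^T(I-P)z.
$$
As linear maps of $d\mathbb Y$, these three terms have squared Frobenius norms
$$
|N|\,\|x\|_2^2,\qquad(m-|N|)\|A^+z\|_2^2,\qquad\operatorname{tr}\{(A^TA)^{-1}\}\|(I-P)z\|_2^2.
$$
The inverse Wishart mean gives
$$
E_u\operatorname{tr}\{(A^TA)^{-1}\}=\frac{\operatorname{tr}[\{(\Sigma_u)_{NN}\}^{-1}]}{m-|N|-1}\le Cs/m.
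$$
Also, $A^+z=b+A^+g$ and $(I-P)z=(I-P)g$. Each of the three squared norms thus has expectation bounded as in (S.12).

Finally, $\sum_j\|a_{N_j}\|_2^2\le s\|a\|_2^2$. Averaging over $j$ bounds the right side of (S.11) by $C(ms/p+s)\|a\|_2^2$. Integrating in $u$ and taking the supremum over $\varphi$ proves the lemma. ∎

### S.6 Proof of Theorem 3

Take $C_1\ge1$, so that $s^2\log p\le c_1^2n$.

*Upper bound.* We may assume that $s^2/p$ is below a small constant, since otherwise the bound is trivial. The kernel is constructed in three steps.

*Step 1: recovering the graph.* Every matrix in the class has $\|\Omega\|_{L_1}\le R\sqrt s$. Apply Theorem 1 with this value of $M$ and with $q=0$, $\lambda=\lambda_n$, and $\xi=1$. Then $\delta_{np}\le(1+R^2)\lambda_n$. For large $C_1$, the support $E$ is therefore recovered with probability $1-O(1/p)$.

It suffices to construct a kernel for each known $E$. Substituting the estimated support changes its output law by $O(1/p)$ in total variation, because the two outputs can be coupled to agree whenever the estimate is correct.

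*Step 2: estimating $w_0$ from one half.* Let that half have size $m$, and use the notation $S(w)$ of Section S.2 with $k=s$. For $N=N_j$, define
$$
\Phi_j(w)=\frac{m-|N|-1}{m}\,v_N^T\{S(w)_{NN}\}^{-1}(e_j)_N,
$$
using a generalized inverse if necessary.

For a $d$-dimensional Wishart matrix $W$ with scale $\Sigma$ and $m\ge2d+8$ degrees of freedom, the inverse moment formulas (von Rosen 1988) give
$$
EW^{-1}=\frac{\Sigma^{-1}}{m-d-1},\qquad
\operatorname{Var}(y^TW^{-1}z)\le\frac{C}{m^3}(y^T\Sigma^{-1}y)(z^T\Sigma^{-1}z).
$$
Since $\omega_j$ is supported on $N$, we have $\{(\Sigma_0)_{NN}\}^{-1}(e_j)_N=(\omega_j)_N$. It follows that
$$
E\|\Phi(w_0)-w_0\|_2^2\le Cs/n.
$$
Let $\mathcal G$ be the event (S.3). On $\mathcal G$, property (S.2) gives $\|\{S(w)_{NN}\}^{-1}\|_{L_2}\le2R$ for all $j$ and all $w\in\mathcal W$. With $a$ as in (S.4), the resolvent identity then gives $|\Phi_j(w)-\Phi_j(w_0)|\le C(s/p)\|a_{N_j}\|_2$. Since $\|a\|_2\le C(1+p/n)\|w-w_0\|_2$,
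$$
\|\Phi(w)-\Phi(w_0)\|_2\le Cs^{3/2}(1/p+1/n)\|w-w_0\|_2\le\tfrac12\|w-w_0\|_2.
$$
Starting from $v$, apply $\Phi$ followed by Euclidean projection onto $\mathcal W$ a total of $n$ times. On $\mathcal G$, the result $\check w$ satisfies $\|\check w-w_0\|_2\le2\|\Phi(w_0)-w_0\|_2+C2^{-n}$. Hence
$$
E\bigl(\|\check w-w_0\|_2\,1_{\mathcal G}\bigr)\le C\sqrt{s/n},\qquad P(\mathcal G^c)\le C/p. \tag{S.13}
$$

*Step 3: generating the basis data.* Write $\mathbb Z_1,\mathbb Z_2$ for the two halves of the compositional sample and $\mathbb Y_1,\mathbb Y_2$ for those of the basis sample. By the factorization theorem, $T_E$ is sufficient when the precision matrix is supported on $E$. The conditional law of a half sample given $T_E$ thus does not depend on the parameter.

Compute $\check w$ from $\mathbb Z_1$, and complete $\mathbb Z_2$ by (2) with $w=\check w$ and fresh noise. Evaluate $T_E$ on the completed data, and draw $\mathbb Y_2'$ from the common conditional law at that value. Given $\mathbb Z_1$ and $\check w$, the completed rows are independent Gaussian vectors with the covariance matrix in Proposition 1(c). Lemma 2 and (S.13) show that the laws of $(\mathbb Z_1,\mathbb Y_2')$ and $(\mathbb Z_1,\mathbb Y_2)$ differ in total variation by at most
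$$
C/p+C\sqrt{s/n}\sqrt{s(1+n/p)}\le Cs(p^{-1/2}+n^{-1/2}).
$$
Now exchange the roles of the halves. Given $(\mathbb Z_1,\mathbb Y_2)$, estimate $w_0$ from $\mathbb Y_2(I-vv^T)$ and generate $\mathbb Y_1'$ in the same way. The law of $(\mathbb Y_1',\mathbb Y_2)$ is within the same distance of that of $(\mathbb Y_1,\mathbb Y_2)$. Kernels do not increase total variation, so composing the two proves the upper bound.

*Lower bound.* Let $d=\min(s,\lfloor\sqrt p\rfloor)$, and form $\lfloor p/d\rfloor$ disjoint blocks of $d$ coordinates. Let $u=(1,\dots,1)^T/\sqrt d$, let the columns of $Q$ be an orthonormal basis of $u^\perp$, and put $\gamma=R^{-1/2}$. Consider block diagonal precision matrices with blocks
$$
\gamma QQ^T+(u-Q\theta_b)(u-Q\theta_b)^T,\qquad\theta_b\in\mathbb R^{d-1},
$$
and with the identity on any remaining coordinates. The stacked parameter $\theta$ has dimension $p'\in[p/4,p]$. Give $\sqrt n\theta$ the prior $N(0,I_{p'})$.

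With prior probability at least $1-2/p$, all entries of all $Q\theta_b$ are at most $2\lambda_n$ in absolute value. Each block then differs entrywise from $\gamma I+(1-\gamma)uu^T$ by at most $8\lambda_n\le8c_1/d$. That matrix has eigenvalues $\gamma$ and $1$, matrix $\ell_1$-norm $1$, and entries at least $(1-\gamma)/d$. For small $c_1$, the precision matrix therefore belongs to $\mathcal V(s,M,\beta)$ on this event.

In block $b$, the contrasts $W_b=Q^TY_b$ have law $N(0,\gamma^{-1}I)$, and $u^TY_b$ equals $\theta_b^TW_b$ plus independent standard normal noise. Let $W$ stack the contrasts, and let $T$ stack the variables $u^TY_b$ and the remaining coordinates. A basis observation is equivalent to $(W,T)$. A compositional observation is equivalent to $(W,(I-\alpha\alpha^T)T)$, where the unit vector $\alpha$ has entry $\sqrt{d/p}$ for each block.

Both experiments are Gaussian linear models given the contrasts. Let $S_W$ be the sample second moment matrix of $W$, let $J=\operatorname{diag}(J_b)$ be its block diagonal part, and put $J_0=(d/p)S_W\preceq J$. The posterior covariance matrices of $\sqrt n\theta$ in the basis and compositional experiments are, respectively,
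$$
\Gamma_1=(I+J)^{-1},\qquad\Gamma_2=(I+J-J_0)^{-1}.
$$
Take an independent $g\sim N(0,I_{p'})$ and put $U_i=g^T\Gamma_ig$, so that $U_1\le U_2$. By Anderson's inequality, a ball of given radius has the largest Gaussian probability when centered at the mean. The largest Bayes probability of the event $n\|\hat\theta-\theta\|_2^2\le y$ in experiment $i$ is therefore $P(U_i\le y)$. Transferring the optimal basis rule through a kernel shows that
$$
\Delta\{\mathcal V(s,M,\beta)\}\ge\sup_yP(U_1\le y<U_2)-2/p. \tag{S.14}
$$

With probability at least $1/2$, all $J_b$ have eigenvalues in $[1/2,2R]$. Since $\Gamma_2-\Gamma_1\succeq\Gamma_1J_0\Gamma_1$, on this event
$$
\operatorname{tr}(\Gamma_2-\Gamma_1)\ge\frac dp\sum_b\operatorname{tr}\{J_b(I+J_b)^{-2}\}\ge cd.
$$
For $A\succeq0$ we have $E(g^TAg)^2\le3(\operatorname{tr}A)^2$. The Paley–Zygmund inequality thus gives $P(U_2-U_1\ge cd)\ge1/24$, after reducing $c$.

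As a function of the sampled contrasts, $\operatorname{tr}\{(I+J_b)^{-1}\}$ has squared gradient norm $4n^{-1}\operatorname{tr}\{J_b(I+J_b)^{-4}\}\le4d/n$. The Gaussian Poincaré inequality and independence of the blocks give
$$
\operatorname{Var}(U_1)=2E\operatorname{tr}(\Gamma_1^2)+\operatorname{Var}(\operatorname{tr}\Gamma_1)\le Cp.
$$
With probability at least $1/48$, we therefore have both $|U_1-EU_1|\le C\sqrt p$ and $U_2-U_1\ge cd$. Consequently,
$$
\int_{EU_1-C\sqrt p}^{EU_1+C\sqrt p+cd}P(U_1\le y<U_2)\,dy\ge cd/48.
$$
The interval has length $O(\sqrt p)$, so the supremum in (S.14) is at least a constant multiple of $d/\sqrt p$. This proves the lower bound when $C_1$ is large. ∎

### S.7 Proof of Proposition 2

Fix a small $h>0$ and put $\theta=h/\sqrt n$. Let $A$ be the adjacency matrix of a uniformly random perfect matching. We test $\Sigma_0=I$ against the mixture with $\Sigma_0=I+\theta A$. The precision matrices $(I-\theta A)/(1-\theta^2)$ eventually belong to $\mathcal U_q(s,M)$.

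Under the alternative, $v^TY\sim N(0,1+\theta)$. By the central limit theorem for its sample second moment, the total variation distance between the hypotheses for basis data has limit inferior at least $ch$.

For compositional data, note that $Av=v$ and restrict the covariance matrices to $v^\perp$. With $A'$ an independent copy of $A$, a Gaussian integral gives the chi-squared divergence
$$
1+\chi^2=(1-\theta^2)^{n/2}E\det(I-\theta^2AA')^{-n/2}.
$$
The union of the two matchings consists of alternating cycles, with a shared edge counted as a cycle on two vertices. A cycle on $2l$ vertices produces two $l$-cycles of the permutation $AA'$. It contributes the factor $1+x_l$ inside the expectation, where $x_l=(1-\theta^{2l})^{-n}-1$.

Consider ordered families of distinct alternating cycles on $2l_1,\dots,2l_m$ vertices, and put $r=\sum_jl_j\le p/2$. Choosing their oriented $A$-edges in order shows that the expected number of such families is
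$$
\prod_{j=1}^m\frac1{2l_j}\ \prod_{i=0}^{r-1}\frac{p-2i}{p-2i-1}.
$$
The factors in the second product increase with $i$, and the product of all $p/2$ of them is at most $p$. The second product is thus at most $\kappa^r$, where $\kappa=p^{2/p}\to1$. Expanding the product of the factors $1+x_l$ gives
$$
1+\chi^2\le(1-\theta^2)^{n/2}\exp\Bigl(\sum_{l\ge1}\frac{\kappa^lx_l}{2l}\Bigr)\to\exp\{(e^{h^2}-1-h^2)/2\}.
$$
Here we used $x_1\to e^{h^2}-1$ and, for large $n$, $x_l\le2n\theta^{2l}$ for all $l\ge2$.

The total variation distance for compositional data therefore has limit superior at most $Ch^2$. The two total variation distances differ by at most $2\Delta\{\mathcal U_q(s,M)\}$. Choosing $h$ so that $ch>Ch^2$ proves the proposition. ∎

## References

Aitchison, J. (2003), *The Statistical Analysis of Compositional Data*, Blackburn Press.

Axelrod, B., Garg, S., Han, Y., Sharan, V., and Valiant, G. (2022), "On the Statistical Complexity of Sample Amplification," arXiv:2201.04315.

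Cai, T., Liu, W., and Luo, X. (2011), "A Constrained $\ell_1$ Minimization Approach to Sparse Precision Matrix Estimation," *Journal of the American Statistical Association*, 106, 594–607.

Cai, T. T., Liu, W., and Zhou, H. H. (2016), "Estimating Sparse Precision Matrix: Optimal Rates of Convergence and Adaptive Estimation," *The Annals of Statistics*, 44, 455–488.

Cao, Y., Lin, W., and Li, H. (2019), "Large Covariance Estimation for Compositional Data via Composition-Adjusted Thresholding," *Journal of the American Statistical Association*, 114, 759–772.

Donoho, D. L., and Johnstone, I. M. (1994), "Minimax Risk Over $\ell_p$-Balls for $\ell_q$-Error," *Probability Theory and Related Fields*, 99, 277–303.

Hentschel, M., and Engelke, S. (2026), "An Explicit Link Between Extreme Value Theory and Compositional Data Analysis," arXiv:2607.09567.

Janková, J., and van de Geer, S. (2015), "Confidence Intervals for High-Dimensional Inverse Covariance Estimation," *Electronic Journal of Statistics*, 9, 1205–1229.

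Juditsky, A., and Nemirovski, A. (2011), "Accuracy Guarantees for $\ell_1$-Recovery," *IEEE Transactions on Information Theory*, 57, 7818–7839.

Nualart, D. (2006), *The Malliavin Calculus and Related Topics* (2nd ed.), Springer.

Nussbaum, M. (1996), "Asymptotic Equivalence of Density Estimation and Gaussian White Noise," *The Annals of Statistics*, 24, 2399–2430.

Ren, Z., Sun, T., Zhang, C.-H., and Zhou, H. H. (2015), "Asymptotic Normality and Optimalities in Estimation of Large Gaussian Graphical Models," *The Annals of Statistics*, 43, 991–1026.

von Rosen, D. (1988), "Moments for the Inverted Wishart Distribution," *Scandinavian Journal of Statistics*, 15, 97–109.

Zhang, Shen, Fang, H., and Hu, T. (2026), "Precision Matrix Estimation for Multiple Compositional Vectors," *Statistica Sinica*, doi:10.5705/ss.202026.0002.

Zhang, Shucong, Wang, H., and Lin, W. (2023), "CARE: Large Precision Matrix Estimation for Compositional Data," arXiv:2309.06985.
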